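# A Gaussian proof of the stick-breaking representation of normalized inverse Gaussian priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stick-breaking construction makes a nonparametric prior easy to use in larger models. Favaro, Lijoi and Prünster (2012) found one for the normalized inverse Gaussian process by applying the Perman–Pitman–Yor theorem on size-biased sampling of Poisson point processes. We give a short proof of their result that needs neither that theorem nor any point process theory. Following Aldous and Pitman, we build the weights from partial sums of squared Gaussian variables. The conditional laws of the weights follow from the independence of the length and the direction of a standard Gaussian vector. The law of the random measure follows from a first-order linear differential equation. The base measure is allowed to have atoms.

*Key words and phrases:* Bayesian nonparametrics; Exponential tilting; Laplace functional; Normalized inverse Gaussian process; Stick-breaking representation.

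## 1 Introduction

### 1.1 Nonparametric priors and stick-breaking

A prior in Bayesian nonparametrics is the law of a random probability measure. Such a law is often defined through its finite-dimensional distributions, while computations use a series $\sum_{j\ge1}p_j\delta_{Y_j}$. The locations $Y_j$ are independent draws from a base measure $P_0$, and the weights are obtained from $(0,1)$-valued variables $V_i$ by setting

$$
p_j=V_jR_{j-1},\qquad R_0=1,\qquad R_j=\prod_{i=1}^{j}(1-V_i). \tag{1}
$$

For the Dirichlet process [8], the two descriptions were linked by Sethuraman [20], with independent and identically distributed beta variables $V_i$. Independent beta variables with varying parameters give the Pitman–Yor process [18, 10].

The normalized inverse Gaussian process [15] is defined like the Dirichlet process, with inverse Gaussian variables in place of gamma variables. Favaro, Lijoi and Prünster [5] showed that it has a representation (1) in which the $V_i$ are dependent and have explicit conditional laws. The purpose of this paper is to prove their theorem directly from the finite-dimensional definition.

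### 1.2 Earlier work and motivation

The proof in [5] realizes the process as a normalized completely random measure and arranges its jumps in size-biased order. It then quotes Theorem 2.1 of Perman, Pitman and Yor [18], a result of Palm calculus that gives the joint law of the reordered jumps, and evaluates the resulting integrals as Bessel functions. The quoted theorem is what connects the weights to the process. The generalizations in [4, 6, 11] also rest on the theory of [18].

The shortest earlier route known to us uses a result of Aldous and Pitman [1, Corollary 5]; see also [19, Proposition 14]. It expresses the size-biased jumps of a $1/2$-stable subordinator, conditioned on their sum, through partial sums of squared Gaussian variables. Cerquetti [2] mixes this result over an inverse Gaussian total mass and obtains a simple construction of the normalized inverse Gaussian weights. Here the difficulty lies in the Aldous–Pitman result, which is itself an application of size-biased sampling theory (see [11, Section 1.1]). One must also remove the conditioning on the total mass to reach the conditional laws stated in [5].

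We borrow the Gaussian construction from [1, 2] and the exponential tilting from [19, Section 4.2], but use no theorem from these papers. We start from the series and compute its Laplace functional. Removing the first term gives a linear differential equation in the tilting parameter, which is solved at sight. Thus no Poisson process, Palm formula or size-biased permutation is needed. Apart from elementary probability, the only input is the Laplace transform of the reciprocal of a squared Gaussian variable.

The idea of removing the first term goes back to Sethuraman [20], and it appears in the integral characterizations of the Dirichlet process in [3, 12]. Elementary arguments that start from the stick-breaking series are given in [17, 13] for the partitions induced by the Dirichlet and Pitman–Yor processes. Our differential equation is a functional version of the classical relation between an infinitely divisible density and its Lévy density [19, Eq. (18)]. To our knowledge, it has not previously been used to prove the theorem of [5].

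### 1.3 The representation

For $\alpha,\beta>0$ and $q\in\mathbb R$, let $\mathrm{GIG}(\alpha,\beta,q)$ be the law on $(0,\infty)$ with density proportional to $x^{q-1}\exp\{-(\alpha x+\beta/x)/2\}$. Let $\mathrm{St}_{1/2}(1)$ be the law of $N^{-2}$ for a standard Gaussian $N$. Its density is

$$
f(t)=(2\pi)^{-1/2}\,t^{-3/2}e^{-1/(2t)},\qquad t>0. \tag{2}
$$

Fix $a>0$. The law of $(V_i)_{i\ge1}$ is specified recursively: for each $i\ge1$, conditionally on $V_1,\dots,V_{i-1}$,

$$
V_i\overset{d}{=}\frac{X_i}{X_i+Z_i},\qquad X_i\sim\mathrm{GIG}\Big(\frac{a}{R_{i-1}},\,1,\,-\frac i2\Big),\qquad Z_i\sim\mathrm{St}_{1/2}(1), \tag{3}
$$

where $X_i$ and $Z_i$ are conditionally independent. Equivalently, with $b=a/R_{i-1}$ and $K_\nu=K_{-\nu}$ the modified Bessel function, the conditional density of $V_i$ is

$$
\frac{b^{1/4}\,v^{-1/2}(1-v)^{(i-5)/4}}{(2\pi)^{1/2}\,K_{i/2}(\sqrt b)}\;K_{(i+1)/2}\Big(\sqrt{\frac{b}{1-v}}\Big),\qquad 0<v<1. \tag{4}
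$$

**Proposition 1.1** (Favaro, Lijoi and Prünster [5]). *Let $a>0$ and $c=\sqrt a$, and let $P_0$ be a probability measure on a measurable space $\mathbb X$. Let $(V_i)_{i\ge1}$ have the law given by (3), or equivalently (4), and define $(p_j)_{j\ge1}$ by (1). Let $(Y_j)_{j\geq1}$ be independent with common law $P_0$, and independent of $(V_i)_{i\ge1}$. Then $\sum_jp_j=1$ almost surely, and $\sum_{j\ge1}p_j\delta_{Y_j}$ is a normalized inverse Gaussian process with parameter $cP_0$.*

In [5] the measure $P_0$ is assumed to be non-atomic. The proof in Section 2 has no need of this assumption.

## 2 Background, auxiliary results and proof

### 2.1 The normalized inverse Gaussian process

We write $m(g)$ for the integral of a function $g$ with respect to a measure $m$. We use the classical formula [7, Section XIII.3]

$$
\int_0^\infty e^{-st/2}f(t)\,dt=e^{-\sqrt s},\qquad s\ge0. \tag{5}
$$

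For $\gamma>0$, let $\mathrm{IG}(\gamma)$ be the inverse Gaussian law $\mathrm{GIG}(1,\gamma^2,-1/2)$, and let $\mathrm{IG}(0)$ be the unit mass at $0$. By (5) and a change of scale, $W\sim\mathrm{IG}(\gamma)$ satisfies

$$
\mathbb E\,e^{-\lambda W/2}=\exp\{-\gamma(\sqrt{1+\lambda}-1)\},\qquad\lambda\ge0. \tag{6}
$$

A random probability measure $P$ is a *normalized inverse Gaussian process with parameter $cP_0$* [15] if, for every measurable partition $A_1,\dots,A_n$ of $\mathbb X$,

$$
\big(P(A_1),\dots,P(A_n)\big)\overset d=\frac{(W_1,\dots,W_n)}{W_1+\dots+W_n},
$$

where the $W_j\sim\mathrm{IG}(cP_0(A_j))$ are independent.

### 2.2 The Gaussian construction and the law of the weights

Under a probability $\mathbb P$, with expectation $\mathbb E$, let $N_0,N_1,\dots$ be standard Gaussian and let $Y_1,Y_2,\dots$ have law $P_0$, all these variables being independent. Define

$$
T_k=\frac1{N_0^2+\dots+N_k^2},\qquad V_k=1-\frac{T_k}{T_{k-1}},\qquad \mu=\sum_{k\ge1}(T_{k-1}-T_k)\,\delta_{Y_k}. \tag{7}
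$$

The law of large numbers gives $T_k\downarrow0$ almost surely, so $\mu(\mathbb X)=T_0$. In the notation of (1) we have $R_k=T_k/T_0$ and $p_k=(T_{k-1}-T_k)/T_0$. Therefore

$$
\sum_{k\ge1}p_k\delta_{Y_k}=\frac{\mu}{\mu(\mathbb X)}. \tag{8}
$$

Since $T_0$ has density $f$, formula (5) shows that

$$
d\mathbb Q=e^{c-aT_0/2}\,d\mathbb P
$$

defines a probability $\mathbb Q$, which is equivalent to $\mathbb P$. We shall identify both sides of (8) under $\mathbb Q$.

**Lemma 2.1.** *Under $\mathbb Q$, the sequence $(V_i)_{i\ge1}$ in (7) has the law given by (3).*

*Proof.* Fix $i\ge1$ and put $Z_i=N_i^{-2}$, so that $V_i=T_{i-1}/(T_{i-1}+Z_i)$.

The variables $V_1,\dots,V_{i-1}$ depend only on the direction of the Gaussian vector $(N_0,\dots,N_{i-1})$, and $T_{i-1}$ depends only on its length. Hence $(V_1,\dots,V_{i-1})$, $T_{i-1}$ and $Z_i$ are independent under $\mathbb P$. As the reciprocal of a $\chi^2_i$ variable, $T_{i-1}$ has density proportional to $t^{-i/2-1}e^{-1/(2t)}$.

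Because $T_0=T_{i-1}/R_{i-1}$, passing to $\mathbb Q$ multiplies their joint law by $e^c\exp\{-aT_{i-1}/(2R_{i-1})\}$. So under $\mathbb Q$, given $V_1,\dots,V_{i-1}$, the variable $Z_i$ still has law $\mathrm{St}_{1/2}(1)$ and is independent of $T_{i-1}$. The conditional density of $T_{i-1}$ is proportional to

$$
t^{-i/2-1}\exp\Big\{-\frac12\Big(\frac{a}{R_{i-1}}\,t+\frac1t\Big)\Big\}.
$$

This is (3), with $X_i=T_{i-1}$. $\square$

### 2.3 The Laplace functional

**Lemma 2.2.** *For every $s>0$ and every bounded measurable $g:\mathbb X\to[0,\infty)$,*

$$
L(s):=\mathbb E\exp\Big\{-\frac{sT_0+\mu(g)}2\Big\}=\exp\big\{-P_0(\sqrt{s+g}\,)\big\}.
$$

*Proof.* Let $\varphi(t)$ be the expectation of $e^{-\mu(g)/2}$ when the recursion $1/T_k=1/T_{k-1}+N_k^2$ is started from $T_0=t$. Then

$$
L(s)=\int_0^\infty e^{-st/2}\varphi(t)f(t)\,dt .
$$

Put $J=T_0-T_1$ and write $\mu=J\delta_{Y_1}+\mu'$. The measure $\mu'$ is produced by the same recursion, started from $T_1$ and driven by $(N_k,Y_k)_{k\ge2}$. Thus

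$$
\mathbb E\big[e^{-\mu'(g)/2}\,\big|\,J,T_1,Y_1\big]=\varphi(T_1).
$$

Next, $T_0$ has density $f$, and $1/T_1-1/T_0$ is an independent $\chi^2_1$ variable. Writing $u=x+t$, so that $1/t-1/u=x/(tu)$, we find that the density of $(J,T_1)$ at $(x,t)\in(0,\infty)^2$ is

$$
f(u)\cdot\Big(\frac{tu}{2\pi x}\Big)^{1/2}e^{-\frac1{2t}+\frac1{2u}}\cdot\frac1{t^2}\;=\;\frac1{x+t}\cdot\frac{f(t)}{\sqrt{2\pi x}}. \tag{9}
$$

Differentiating $L$ brings down the factor $T_0=J+T_1$, which cancels the denominator $x+t$ in (9). The differentiation is justified because $te^{-st/2}$ is bounded in $t$, locally uniformly in $s>0$. We obtain

$$
\begin{aligned}
-2L'(s)&=\mathbb E\Big[(J+T_1)\,e^{-J(s+g(Y_1))/2}\,e^{-sT_1/2}\varphi(T_1)\Big]\\
&=\int_{\mathbb X}\int_0^\infty\frac{e^{-x(s+g(y))/2}}{\sqrt{2\pi x}}\,dx\,P_0(dy)\;\int_0^\infty e^{-st/2}\varphi(t)f(t)\,dt\\
&=P_0\big((s+g)^{-1/2}\big)\,L(s).
\end{aligned}\tag{10}
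$$

Hence $L(s)=C\exp\{-P_0(\sqrt{s+g})\}$ for some $C>0$ that does not depend on $s$.

To find $C$, let $M=\sup g$. Since $0\le\mu(g)\le MT_0$, formula (5) places $L(s)$ between $e^{-\sqrt{s+M}}$ and $e^{-\sqrt s}$. The same bounds hold for $\exp\{-P_0(\sqrt{s+g})\}$. Therefore $|\log C|\le\sqrt{s+M}-\sqrt s$, and letting $s\to\infty$ gives $C=1$. $\square$

### 2.4 Proof of Proposition 1.1

The density of $\mathbb Q$ involves only $N_0$. Hence, under $\mathbb Q$, the $Y_j$ are still independent with law $P_0$, and independent of the $V_i$. By Lemma 2.1, the series in (8) is then a realization of the series in the proposition, and its total mass is one.

Let $A_1,\dots,A_n$ be a measurable partition of $\mathbb X$ and let $\lambda_1,\dots,\lambda_n\ge0$. Lemma 2.2, with $s=a=c^2$ and $g=a\sum_j\lambda_j\mathbf 1_{A_j}$, gives

$$
\mathbb E_{\mathbb Q}\exp\Big\{-\frac12\sum_{j=1}^n\lambda_j\,a\mu(A_j)\Big\}=e^cL(a)=\prod_{j=1}^n\exp\big\{-cP_0(A_j)(\sqrt{1+\lambda_j}-1)\big\}.
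$$

By (6) and the uniqueness of Laplace transforms, the variables $a\mu(A_j)$ are independent under $\mathbb Q$, with laws $\mathrm{IG}(cP_0(A_j))$. Dividing them by their sum shows that (8) is a normalized inverse Gaussian process with parameter $cP_0$. $\square$

For completeness we check that (4) is the density of (3), although the argument above does not use it. Given $X_i=x$, the variable $V_i=xN_i^2/(1+xN_i^2)$ has density

$$
(2\pi x)^{-1/2}v^{-1/2}(1-v)^{-3/2}\exp\Big\{-\frac{v}{2x(1-v)}\Big\}.
$$

Averaging over $X_i\sim\mathrm{GIG}(b,1,-i/2)$ yields

$$
\frac{v^{-1/2}(1-v)^{-3/2}}{\sqrt{2\pi}}\;\frac{I\big(\frac{i+1}2,\frac1{1-v}\big)}{I\big(\frac i2,1\big)},\qquad I(\nu,\beta)=\int_0^\infty x^{-\nu-1}e^{-(bx+\beta/x)/2}\,dx .
$$

Since $I(\nu,\beta)=2(b/\beta)^{\nu/2}K_\nu(\sqrt{b\beta})$ by [9, Formula 3.471.9], this is (4).

## 3 Concluding remarks

The proof in [5] also shows that the weights are in size-biased order. This is not part of Proposition 1.1, but it can be recovered from (10). Suppose that $\mathbb X$ is Polish and $P_0$ is non-atomic, and let $h\ge0$ be bounded and measurable. Then

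$$
\mathbb E\big[T_0\,h(Y_1)\,e^{-\mu(s+g)/2}\big]=P_0\big(h\,(s+g)^{-1/2}\big)L(s)=\mathbb E\big[\mu(h)\,e^{-\mu(s+g)/2}\big].
$$

The first equality is (10) with the extra factor $h(Y_1)$. The second follows by replacing $g$ with $g+\varepsilon h$ in Lemma 2.2 and differentiating at $\varepsilon=0+$. By uniqueness of Laplace functionals, the conditional law of $Y_1$ given $\mu$ is $\mu/T_0$. As $T_0$ is a function of $\mu$, this remains true for the recursion started from almost every $t>0$. Apply it to the recursion restarted at $T_k$, which has a density. Given $\mu$ and $Y_1,\dots,Y_k$, the point $Y_{k+1}$ is then drawn from the remaining atoms of $\mu$ with probabilities proportional to their masses. The same holds under $\mathbb Q$, because $d\mathbb Q/d\mathbb P$ is a function of $\mu$.

Lemma 2.1 gives a meaning to the variable $X_i$ in (3): it is the mass of $\mu$ left after $i-1$ atoms have been removed. The lemma also shows that the construction in [2, Proposition 2] has exactly the conditional laws found in [5]. Different parameters are obtained in [2, Remark 1], where the law of the total mass is not updated on conditioning on the earlier weights.

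Finally, identity (9) is known in other forms. It is the $1/2$-stable case of the joint law of a size-biased jump and the remaining mass [19, Eq. (19)]. After multiplication by $(x+t)e^{-a(x+t)/2}$, it is the Matsumoto–Yor independence property of index $1/2$ [14, 16]. In the Gaussian construction it reduces to a one-line change of variables. That step relies on the explicit density (2), so the simplification obtained here is specific to the index $1/2$.
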